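\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Syn}{\mathsf{Syn}}
\newcommand{\Extend}{\mathsf{Extend}}
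\newcommand{\Chain}{\mathsf{Chain}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{Robust Generalization to Imperfect Attackers\\ from Subpolynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a predictor that withstands a fixed but arbitrary attack algorithm, given only black-box access to it. The best known bound is nearly linear in the Littlestone dimension $L$ of the hypothesis class, and Montasser, Hanneke and Srebro (2021) asked whether the VC dimension $d$ could take its place. It cannot: whatever the number of calls to the attacker, $\Omega(d\log(L/d)/\eps)$ samples can be necessary. Our main result is that a subpolynomial dependence on $L$ is nevertheless possible. If $v$ bounds the primal and dual VC dimensions and $L^*$ is the dual Littlestone dimension, then for every fixed $r$ there is a learner that uses $L^{1/r}(v\log(LL^*))^{O(r)}/\eps$ samples and polynomially many calls. Letting $r$ grow gives $L^{o(1)}/\eps$ samples whenever $v\log L^*=L^{o(1)}$.
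\end{abstract}

\section{Introduction}

We consider learning predictors that resist adversarial examples when all that is known about the threat is an \emph{attack algorithm} $\bbA$. Given a predictor $f:\calX\to\calY=\{\pm1\}$ and an example $(x,y)$, the attacker returns a perturbation of $x$ that it hopes $f$ will misclassify. The learner receives iid samples from an unknown distribution $\calD$, may run $\bbA$ on predictors of its choice, and wants to make
\[
\err_\bbA(f;\calD)=\Pr_{(x,y)\sim\calD,\ \bbA}\big[f(\bbA(f,(x,y)))\ne y\big]
\]
small. This is the setting of adversarial training \citep{madry}. It was formalized by \citet{mhs21}.

If the attacker is \emph{perfect}, so that it finds a misclassified perturbation whenever one exists, \citet{mhs21} showed that the number of samples can be bounded in terms of the VC dimension alone. The Littlestone dimension, which may be arbitrarily larger, enters only through the number of calls. Practical attackers are not perfect. An imperfect attacker might fail on exactly the examples that a predictor was trained on, and succeed on all others. For such attackers, the only known general method trains an online learner on \emph{fresh} examples after each update. The number of samples then grows linearly with the number of updates.

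\begin{framed}
\centering\textbf{Main Question:}\\
Can a small training set be reused over many rounds of adversarial training against an arbitrary attacker? Does a sample size that depends only on the VC dimension suffice?
\end{framed}

The second question was posed by \citet[Section~5]{mhs21}. We answer the first positively and the second negatively. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Attacker & Sample Complexity & Oracle Complexity & \\ \midrule
Perfect & $\mathrm{poly}(v)$ & $2^{\mathrm{poly}(v)}L$ & \citet{mhs21}\\ \midrule
Imperfect & $O(L\log L)$ & $O(L\log L)$ & \citet{mhs21}\\
 & $L^{1/r}\lambda^{O(r)}$ & $(L\lambda)^{O(r)}$ & Theorem~\ref{thm:main}\\
 & $\lambda^{O(1)}2^{O(\sqrt{\log L\log\lambda})}$ & $(L\lambda)^{O(\sqrt{\log L})}$ & Corollary~\ref{cor:main}\\
 & $\Omega(d\log(L/d))$ & any finite number & Theorem~\ref{thm:lower}\\ \bottomrule
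\end{tabular}
\caption{Realizable learning with constant error and confidence. Here $d$ is the VC dimension, $v$ is the larger of the primal and dual VC dimensions, $L$ and $L^*$ are the primal and dual Littlestone dimensions, and $\lambda=\Theta(v\log(LL^*))$. The upper bounds hold for every class, and the lower bound for some class.}
\label{tab}
\end{table}

\paragraph{Reusing the training set}
Our learner simulates about $L$ rounds of adversarial training on $L^{1/r}\lambda^{O(r)}$ samples, for any $r$. For example, consider halfspaces in a fixed dimension over inputs with $B$-bit coordinates. Here $v=O(1)$ and $L,L^*=\Theta(B)$, and the sample size drops from $\tilde O(B)$ to $B^{o(1)}$. Generic tools for reusing data give no such saving: answering $L$ adaptive statistical queries requires $\Omega(\sqrt L)$ samples in general \citep{su15}. Our learner instead periodically replaces the adversarial examples it has collected with synthetic ones. These teach it as much about the target, but reveal almost nothing about the training set.

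\paragraph{The price of an imperfect attacker}
Our lower bound shows that a logarithmic dependence on $L$ is unavoidable, already at VC dimension one. Perfect and imperfect attackers thus differ statistically, by an unbounded factor.

\paragraph{Related Work}
When the perturbation set is known, VC classes are robustly learnable \citep{mhs19}, with sample complexity linear in the VC dimension \citep{m26,hs26}. These results use a robust empirical risk minimizer, which an imperfect attacker does not provide. We know of no earlier improvement on the bound of \citet{mhs21} for imperfect attackers.

Our main tool, Theorem~\ref{thm:names}, is a form of global stability \citep{blm20} with shared randomness \citep{gkm21}. Those works need a number of examples at least polynomial in $L$, whereas we need a polylogarithmic number. Several ingredients are borrowed.
\begin{itemize}
\item Estimating a distribution by online learning of the dual class is from \citet{bolm20}.
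\item Lemma~\ref{lem:rank} adapts the irreducible classes of \citet{ggkm21} and the decomposition of \citet{lyu25}.
\item Our minimax arguments follow \citet{my16}. Describing a hypothesis as the first member of a cell, and bounding its drift through Sauer's lemma, is close in spirit to the compression scheme of \citet{cai26}. Compression gives one short description, while we need two disjoint descriptions of the same object. This is the purpose of Lemma~\ref{lem:walk}.
\item Rounding intermediate results so that a recursion can reuse its randomness goes back to \citet{sz99}.
\item Lemma~\ref{lem:half} is a reverse hypercontractive inequality \citep[cf.][]{mos13}. We prove it by a coupling in the style of \citet{marton}.
\end{itemize}

\section{Preliminaries}

Let $\calH\subseteq\calY^\calX$ be a hypothesis class and let $\calZ=\calX\times\calY$. We take $\calX$ to be finite, to avoid measurability issues and to use the finite minimax theorem. No bound depends on $|\calX|$. We write $\vc$ for the VC dimension and $\lit$ for the Littlestone dimension, which equals the optimal online mistake bound \citep{lit88}. We write $\vc^*$ and $\lit^*$ for the same dimensions of the dual class $\{h\mapsto h(x):x\in\calX\}$. Recall that $\vc^*(\calH)<2^{\vc(\calH)+1}$ \citep{assouad} and $\lit^*(\calH)\le\log|\calX|$, where $\log$ has base two. Throughout,
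\[
v=\max\{1,\vc(\calH),\vc^*(\calH)\},\qquad L=\max\{2,\lit(\calH)\},\qquad L^*=\max\{2,\lit^*(\calH)\},
\]
and $\lambda=C_0\,v\log(LL^*)$, where $C_0$ is a large absolute constant. The constants hidden in $O(\cdot)$ are absolute and do not depend on $C_0$. For a sequence $\theta$ of labeled examples, $\err_\theta(h)$ is the fraction of them that $h$ misclassifies.

\begin{defn}[Robust Learning with an Imperfect Attacker]
An \emph{attacker} is a randomized map $\bbA:\calY^\calX\times\calZ\to\calX$ that uses independent coins in each call. The pair $(\bbA,\calD)$ is \emph{realizable} if there are $\calU:\calX\to2^\calX$ and $h^*\in\calH$ such that $\bbA(f,(x,y))\in\calU(x)$ always, and $h^*$ equals $y$ on all of $\calU(x)$ for $\calD$-almost every $(x,y)$. A learner has \emph{sample complexity} $m(\eps,\delta)$ and \emph{oracle complexity} $T(\eps,\delta)$ if, for every realizable pair, it uses $m$ samples and at most $T$ calls to $\bbA$, and with probability at least $1-\delta$ outputs $f$ with $\err_\bbA(f;\calD)\le\eps$.
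\end{defn}

The learner knows $\calH$ but not $\calU$, and may call $\bbA$ on any predictor and any example.\footnote{\citet{mhs21} state their bound under the condition $\inf_{h\in\calH}\err_\bbA(h;\calD)=0$. Their proof assumes realizability as defined here.}

\paragraph{Standard Tools}
We use the following facts.
\begin{itemize}
\item[(F1)] A class of VC dimension at most $D$ has at most $(M+1)^D$ patterns on $M$ points \citep{sauer}.
\item[(F2)] Fix a set system of VC dimension at most $D$, where $D\ge1$, a distribution, and $\alpha\in(0,1/2)$. Some set of $O(D\alpha^{-1}\log(1/\alpha))$ points meets every member of measure above $\alpha$ \citep{hw87}. For some $w=O(D\alpha^{-2}\log(D/\alpha))$ depending only on $D$ and $\alpha$, some list of $w$ points estimates the measure of every member within $\alpha$ \citep{vc71}.
\item[(F3)] The union of two classes of VC dimensions $D_1,D_2$ has VC dimension at most $D_1+D_2+1$. The same holds for the Littlestone dimension.
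\item[(F4)] For a $\{0,1\}$-valued class of Littlestone dimension at most $D$ and a horizon $U$, there is a deterministic online learner with predictions in $[0,1]$ whose total absolute loss on any $U$ labeled examples exceeds that of the best member of the class by $O(\sqrt{DU\log U})$ \citep{bps09}.
\end{itemize}

\section{Access to an Imperfect Attack Oracle}

\paragraph{Summary of Results}
Section~\ref{sec:upper} gives the learner, its guarantee (Theorem~\ref{thm:main}), and the combinatorial result behind it (Theorem~\ref{thm:names}). Section~\ref{sec:lower} gives the lower bound. The full proofs are in the appendices.

\subsection{Algorithm and guarantees}
\label{sec:upper}

\begin{thm}
\label{thm:main}
For any class $\calH$ and any integer $1\le r\le\log L$, Algorithm~1 robustly learns $\calH$ against any attacker with:
\begin{enumerate}
\item Sample complexity $m(\eps,\delta)=L^{1/r}\lambda^{O(r)}\log(2/\delta)/\eps$.
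\item Oracle complexity $T(\eps,\delta)=(L\lambda)^{O(r)}\log^2(2/\delta)/\eps$.
\end{enumerate}
\end{thm}

Taking $r=\lceil\sqrt{\log L/\log\lambda}\,\rceil$ gives the following.

\begin{cor}
\label{cor:main}
Any class $\calH$ is robustly learnable against any attacker from
\[
\lambda^{O(1)}\,2^{O(\sqrt{\log L\,\log\lambda})}\cdot\frac{\log(2/\delta)}{\eps}
\]
samples, with $(L\lambda)^{O(\sqrt{\log L})}\log^2(2/\delta)/\eps$ calls. If $v\log L^*=L^{o(1)}$, the sample size is $L^{o(1)}\log(2/\delta)/\eps$.
\end{cor}

The learner relies on the next theorem. It says that, given enough sequences of labeled examples, some estimate of all their error rates can be decoded \emph{exactly} from each of two small disjoint groups of the sequences.

\begin{thm}[Estimates with Two Names]
\label{thm:names}
There are integers $k,k'\le\lambda^{O(1)}$ and $N\le L^6\lambda^{O(1)}$ such that for every length $\ell\le e^\lambda$ there is a random map
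\[
\Dec:(\calZ^\ell)^k\times\{0,1\}^{k'}\to[0,1]^\calH
\]
with the following property. For any fixed rows $\theta_1,\dots,\theta_N\in\calZ^\ell$, with probability at least $1-e^{-\lambda^3}$ over $\Dec$, there is $F:\calH\to[0,1]$ such that:
\begin{enumerate}
\item $F$ is \emph{accurate}: $\big|F(h)-\frac1N\sum_i\err_{\theta_i}(h)\big|\le1/\lambda$ for all $h\in\calH$.
\item $F$ has \emph{two names}: $F=\Dec(\theta_I,\zeta)=\Dec(\theta_{I'},\zeta')$ for some bit strings $\zeta,\zeta'$ and some disjoint $k$-tuples $I,I'$ of distinct indices.
\end{enumerate}
\end{thm}

If the rows are iid, a function with two names is unlikely to be an accident of the particular rows. Fresh rows would decode to it with probability $\exp(-\lambda^{O(1)})$.

We need two more pieces of notation to state the algorithm. First, let $b=\lceil(CL\log L)^{1/r}\rceil$ for a large absolute constant $C$. Note that $b^r\le e^\lambda$. Run the learner of (F4) for $\calH$ with horizon $b^r$, and let $f_\sigma$ be its rounded predictor after the sequence $\sigma$. A \emph{transcript} is a sequence of at most $b^r$ labeled examples on which this predictor errs at every step. A \emph{continuation} of $\sigma$ is a sequence $c$ such that $\sigma c$ is a transcript. Each mistake costs absolute loss at least $1/2$, and the regret is at most $b^r/4$. Hence
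\begin{equation}
\label{eq:long}
\err_\sigma(h)\ge1/4\quad\text{for every $h\in\calH$ and every transcript $\sigma$ of length $b^r$.}
\end{equation}

Second, the sample is divided into $n=b\lambda^{O(r)}$ batches. To \emph{attack $f$ on a batch}, we run $\bbA$ on $f$ and each example of the batch. The first misclassified perturbation, with its label, is the \emph{counterexample} of the batch. If there is none, $f$ \emph{passes} the batch. Results are stored, so that each pair of a predictor and a batch is attacked at most once.

\begin{framed}
\noindent\textbf{Algorithm 1: Adversarial Training with Synthetic Histories}

\medskip\noindent
Let $t=\lceil\log(2/\delta)\rceil$. Draw $n$ batches of $\lceil\eps^{-1}\ln(2nt/\delta)\rceil$ examples. Perform $t$ independent trials of the following steps, and output the first accepted predictor.
\begin{enumerate}
\item For $1\le j\le r$ and $0\le i<b^r$, draw an independent decoder $\Dec_{j,i}$ for rows of length $b^j$.
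\item Put each batch index into $S$ independently with probability $1/20$, and run $\Extend(r,\emptyset,S)$.
\item If this stops with a candidate $f$, and $f$ passes some batch outside $S$, accept $f$.
\end{enumerate}

\noindent$\Extend(0,\sigma,S)$: Attack $f_\sigma$ on the batches in $S$ and return the first counterexample. If there is none, \emph{stop} with candidate $f_\sigma$.

\medskip\noindent$\Extend(j,\sigma,S)$, for $j\ge1$:
\begin{enumerate}
\item For $i=1,\dots,N$ independently, form $S_i$ by keeping each element of $S$ independently with probability $1/(16k)$, and let $\theta_i=\Chain(j,\sigma,S_i)$. Run all $N$ chains. If any of them stops, stop with the outcome of the first that does.
\item Find an $F$ that is accurate for $\theta_1,\dots,\theta_N$ and has two names under $\Dec_{j,|\sigma|}$. If there is none, \emph{stop} with the outcome ``abort''.
\item Let $\Syn_j(\sigma,F)$ be the first $N$-tuple, in a fixed order, of length-$b^j$ continuations of $\sigma$ for which $F$ is accurate. Return a uniformly random entry of it.
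\end{enumerate}

\noindent$\Chain(j,\sigma,S)$: Start with $\theta$ empty. Repeat $b$ times: append $\Extend(j-1,\sigma\theta,S)$ to $\theta$. Return $\theta$. If one of the calls stops, stop with its outcome.
\end{framed}

Here is the idea of the analysis. A call at level $j$ advances the online learner by $b^j$ mistakes. Its output is synthetic, but $h^*$ fits it almost as well, on average, as the rows it replaces. By \eqref{eq:long}, the top call is therefore unlikely to return, and the trial stops with a candidate.

The danger is that the candidate passes the batches it was tested on only because the transcript has given them away. But the output of a call depends on its rows only through $F$, and $F$ has two names. We deduce that the output can be guessed from either half of the batches, at a cost of $\lambda^{O(1)}$ bits. The two halves are independent, so the output reveals only about that many bits about which batches were used. This bound does not grow with $j$. Each level therefore multiplies the progress by $b$, and the sample size by only $\lambda^{O(1)}$.

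\subsection{Lower Bound on Sample Complexity}
\label{sec:lower}

\begin{thm}
\label{thm:lower}
For any integers $d,\ell,T\ge1$, there is a class $\calH$ with $\vc(\calH)=d$, $\lit(\calH)=d\ell$ and $\lit^*(\calH)\le1+\log(d\ell+1)$ for which the following holds. For $\eps\le1/16$ and $\delta\le1/4$, every learner with oracle complexity at most $T$ has sample complexity greater than $d\ln(\ell)/(64\eps)$.
\end{thm}

The target is a path in each of $d$ wide trees of depth $\ell$, and the attacker reveals each path one depth at a time. A given example helps only at a random $O(\eps)$ fraction of the depths. If the sample is small, some depth has no helpful example, and the learner cannot get past it. The proof is in Appendix~\ref{app:lower}. With countably branching trees, the same proof gives a single class that works for every $T$.

\subsection{Gaps and Open Questions}

Fix the VC dimension, and allow a quasipolynomial number of calls. The worst-case sample complexity over classes with both Littlestone dimensions at most $L$ then lies between $\Omega(\log L)$ and $2^{O(\sqrt{\log L\log\log L})}$. We do not determine it. Is it polylogarithmic?

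Our bound depends polynomially on $\vc^*(\calH)$ and $\log\lit^*(\calH)$ for each fixed $r$. It therefore gives no improvement when one of these is comparable to $\lit(\calH)$. Can the two dual parameters be removed? We also leave open the agnostic setting, and whether $L^{o(1)}$ samples are compatible with polynomially many calls.

\section{Discussion}

For a class of small VC dimension, adversarial training does not need fresh data in each round, even against an attacker designed to make it overfit. Imperfection of the attacker has a statistical cost, but that cost can be far below the number of rounds. The algorithm bounds samples and calls to the attacker, not running time. It would be interesting to implement synthetic histories efficiently for specific classes such as halfspaces.

\appendix

\section{Auxiliary Lemmas and Proof of Theorem~\ref{thm:names}}

We describe a function as a highest-ranked function consistent with a few labeled points. If deleting a small set of points destroys every such description, we move to a random higher-ranked function. This may happen polynomially many times in $L$. The first lemma shows that the moves do not accumulate. For $f,g\in\{0,1\}^M$, let $f\triangle g$ be the set of positions where they differ.

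\begin{lem}[Spread Walks Stay Close]
\label{lem:walk}
Let $\calP\subseteq\{0,1\}^M$, $\alpha\in(0,1)$ and $R\ge1$, and suppose that
\begin{equation}
\label{eq:params}
s\ge\max\{\ln|\calP|,\ \log M+2\},\qquad \rho=\frac{\alpha}{(160s^2)^2},\qquad 1\le\beta\le\frac{\alpha\rho M}{16R^2}.
\end{equation}
Let $f_0,f_1,\dots,f_\tau$ be an adapted process in $\calP$, where $\tau\le R$ is a stopping time, and let $A_t=f_{t-1}\triangle f_t$. Suppose the history before step $t$ determines a power of two $a_t$ and a set $E_t$ of at most $\beta$ positions such that
\[
a_t/2<\max\{1,|A_t|\}\le a_t\qquad\text{and}\qquad\Pr[i\in A_t\mid\text{history}]\le\rho\ \text{ for all }i\notin E_t.
\]
Then $|f_0\triangle f_\tau|\le\alpha M$ with positive probability.
\end{lem}

\begin{proof}
Let $\Sigma=\sum_t\sqrt{a_t}$. Since $|f_0\triangle f_\tau|\le\sum_ta_t\le\Sigma^2$, it suffices to show that $\Ex\Sigma\le\sqrt{\alpha M}$.

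Fix a power of two $a\ge\beta/\rho$, and call $t$ an \emph{$a$-step} if $a_t=a$. For any set $V$ determined before step $t$,
\begin{equation}
\label{eq:spread}
\Ex\big[|A_t\cap V|\mid\text{history}\big]\le\rho|V|+\rho a.
\end{equation}
Divide time greedily into \emph{windows}. A window is a maximal, possibly empty, run of steps with $\sum\sqrt{a_t}\le\frac1{16}\sqrt{a/\rho}$. The step that would exceed this budget is set aside, and the next window starts after it. Whether a step belongs to the current window is known before the step is taken. There are at most $1+16\Sigma\sqrt{\rho/a}$ windows.

\emph{One window contains few $a$-steps.}
Condition on the history at the start of a window. Let $X$ be its number of $a$-steps and $f_{\rm end}$ its final pattern. Any two patterns in the window are within distance $a/(256\rho)$. Say that an $a$-step $t$ of the window \emph{points to} $p\in\calP$ if
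\[
|f_{t-1}\triangle p|\le a/(256\rho)\qquad\text{and}\qquad|A_t\cap(f_{t-1}\triangle p)|\ge a/4.
\]
Let $Y_p$ count these steps.

Consider an $a$-step $t$. By \eqref{eq:spread}, a later step $u$ flips at most $\min\{a_u,2\rho a\}\le\sqrt{2\rho a\,a_u}$ positions of $A_t$ in conditional expectation. Over the rest of the window, this sums to at most $\sqrt2\,a/16\le a/8$. So with conditional probability at least $1/2$, at most $a/4$ positions of $A_t$ are flipped again. Since $|A_t|>a/2$, step $t$ then points to $f_{\rm end}$. Therefore $\Ex\max_pY_p\ge\Ex X/2$.

On the other hand, fix $p$. By \eqref{eq:spread} and Markov's inequality, each $a$-step points to $p$ with conditional probability at most $1/64+4\rho\le1/8$. Since $1+(e-1)/8\le e^{1/4}$, the running value of $\exp(Y_p-X/4)$ is a supermartingale. Hence
\[
\Ex\max_p\,(Y_p-X/4)\le\ln\sum_p\Ex e^{Y_p-X/4}\le s.
\]
The two bounds together give $\Ex X\le4s$.

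\emph{Summing over scales.}
A window and the step set aside after it contain at most $5s$ $a$-steps in conditional expectation. So the $a$-steps contribute at most
\[
\sqrt a\cdot5s\big(1+16\sqrt{\rho/a}\,\Ex\Sigma\big)=5s\sqrt a+80s\sqrt\rho\,\Ex\Sigma
\]
to $\Ex\Sigma$. If an $a$-step can occur, then \eqref{eq:spread} gives $a/2\le\rho M+\rho a$, so $a\le4\rho M$. There are at most $s$ such values of $a$, and their square roots sum to at most $7\sqrt{\rho M}$. The steps with $a_t<\beta/\rho$ contribute at most $R\sqrt{\beta/\rho}$. Thus
\[
\Ex\Sigma\le R\sqrt{\beta/\rho}+35s\sqrt{\rho M}+80s^2\sqrt\rho\,\Ex\Sigma
\le\tfrac14\sqrt{\alpha M}+\tfrac14\sqrt{\alpha M}+\tfrac12\Ex\Sigma.\qedhere
\]
\end{proof}

\begin{lem}[Ranks with Few Ties]
\label{lem:rank}
Let $\calG\subseteq\{0,1\}^\Omega$ be a nonempty class on a finite set, let $L_0,k_0\ge1$ be integers, and suppose $\lit(\calG)\le L_0$. There are a class $\bar\calG\supseteq\calG$ and a random rank function $\bar\calG\to\{1,\dots,R\}$, with $R=O(L_0^2(L_0+\log k_0))$ depending only on $L_0$ and $k_0$, such that:
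\begin{enumerate}
\item[(a)] On any $k_0$ or fewer points, each $f\in\bar\calG$ agrees with some member of $\calG$.
\item[(b)] For a labeling $p$ of at most $k_0$ points, let $\Top(p)$ be the set of highest-ranked functions among the members of $\bar\calG$ that extend $p$. Then $\Pr[|\Top(p)|>x]\le R\,2^{-x}$ for every integer $x\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\calG[p]$ for the members of $\calG$ that extend $p$, and let $\lit(\emptyset)=-1$. For $0\le t\le L_0$, set $n_t=2^{L_0-t}(k_0+1)$ and
\[
\bar\calG_t=\{f\in\{0,1\}^\Omega:\lit(\calG[f|_I])\ge t\text{ whenever }|I|\le n_t\}.
\]
Let $\bar\calG=\bigcup_t\bar\calG_t$. Then $\calG\subseteq\bar\calG_0$, and (a) holds. The \emph{height} of $f\in\bar\calG$ is the largest $t$ with $f\in\bar\calG_t$.

Fix $p$, and let $t$ be the largest height of an extension of $p$ in $\bar\calG$. If there is no extension, (b) is trivial. We claim that at most $n_0^{L_0}$ extensions have height $t$.

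Grow a tree of labelings from the root $p$. Suppose a node $p'$ has $u=\lit(\calG[p'])>t$. For each $\omega\in\Omega$, let $f'(\omega)$ be a label that leaves the larger Littlestone dimension in $\calG[p']$. The opposite label leaves dimension less than $u$. The function $f'$ extends $p'$, so $f'\notin\bar\calG_u$ by the choice of $t$. Hence $\lit(\calG[f'|_I])<u$ for some $I$ with $|I|\le n_u$. The children of $p'$ are $p'\cup f'|_I$, and $p'\cup\{\omega\mapsto1-f'(\omega)\}$ for each $\omega\in I$ not yet labeled. Every total function that extends $p'$ extends a child, and every child has dimension less than $u$.

The tree has at most $\prod_{u>t}(n_u+1)\le n_0^{L_0}$ leaves. Each leaf has dimension at most $t$ and labels at most $k_0+\sum_{u>t}n_u=n_t-1$ points. Suppose $f\in\bar\calG_t$ extends a leaf. For every $\omega$, adding $\omega\mapsto f(\omega)$ to the leaf leaves dimension at least $t$. At most one label of $\omega$ can do so. The leaf therefore determines $f$, which proves the claim.

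Now let $J=\lceil L_0\log n_0\rceil$. Give each $f\in\bar\calG$ an independent weight: the number of heads before the first tail in fair coin tosses, truncated at $J$. Rank by height, and then by weight. This uses $R=(L_0+1)(J+1)$ values.

Consider the extensions of $p$ of height $t$. If more than $x$ of them reach a weight $j<J$, they all stop there with probability at most $2^{-x}$. The number that reach $J$ is binomial with mean at most $1$, so it exceeds $x$ with probability at most $1/(x+1)!\le2^{-x}$. A union bound gives (b).
\end{proof}

\begin{lem}[Anchored Functions]
\label{lem:anchor}
In the setting of Lemma~\ref{lem:rank}, fix the ranks and a list $\omega_1,\dots,\omega_M\in\Omega$. Let $\calP$ be the set of patterns of $\bar\calG$ on the list. Assume \eqref{eq:params} and $k_0\ge2s^2/\rho$. Call $f\in\bar\calG$ \emph{anchored} if for every set $E$ of at most $\beta$ positions, there is a set $I$ of at most $k_0$ positions outside $E$ with $f\in\Top(f|_I)$. Then every $g\in\calG$ differs from some anchored function in at most $\alpha M$ positions.
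\end{lem}

\begin{proof}
Suppose $f$ is not anchored, as witnessed by $E$. Take any distribution on the positions outside $E$. Since $e^s(1-\rho/s)^{k_0}<1$, there is a set $I$ of at most $k_0$ positions outside $E$ that meets every set $f\triangle f'$, $f'\in\bar\calG$, of measure above $\rho/s$. Some higher-ranked $f'$ agrees with $f$ on $I$, and so $f\triangle f'$ has measure at most $\rho/s$.

By the minimax theorem, there is then a random higher-ranked $f'$ that differs from $f$ at each position outside $E$ with probability at most $\rho/s$. Round $\max\{1,|f\triangle f'|\}$ up to a power of two. This takes at most $s$ values. Condition on the most likely one. Each position outside $E$ now differs with probability at most $\rho$.

Start from $g$, and take such random steps until an anchored function is reached. The rank increases at each step, so there are at most $R$ steps. Lemma~\ref{lem:walk} completes the proof.
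\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:names}]
Let $\mu$ be the uniform distribution on the $N\ell$ entries of the rows.

\paragraph{Online Learning in the Dual}
A \emph{test} is a pair $(h,y)\in\calH\times\{0,1\}$. It defines the Boolean function $g_{h,y}(z)=|\err_z(h)-y|$ on $\calZ$. By (F3), these functions form a class of primal and dual VC dimension at most $2v+1$ and Littlestone dimension at most $2L+1$.

Apply (F4) to the class $\{h\mapsto\err_z(h):z\in\calZ\}$, whose Littlestone dimension is at most $2L^*+1$. Its labeled examples are the tests. Choose a horizon $U=2^u$ with $1\le u=O(\lambda)$ for which the regret is less than $U/(2\lambda)$. Let $F_\pi:\calH\to[0,1]$ be the predictor after a sequence $\pi$ of tests. For a \emph{block} $B=((h_i,y_i))_{i\le t}$ of tests following $\pi$, define
\[
c(\pi,B)=\frac1t\sum_{i\le t}|F_{\pi B_{<i}}(h_i)-y_i|,\qquad q_B=\frac1t\sum_{i\le t}g_{h_i,y_i},\qquad\gain(\pi,B)=c(\pi,B)-\Ex_\mu q_B.
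\]
The regret bound gives $\gain(\emptyset,B)<1/(2\lambda)$ whenever $|B|=U$.

\paragraph{Binary Search}
Let $\alpha=1/(12\lambda u)$ and $\gamma_i=1/(2\lambda)+6i\alpha$, so that $\gamma_u=1/\lambda$. We build $\pi_0=\emptyset,\pi_1,\dots,\pi_u$, with $|\pi_i|\le U-U/2^i$, such that
\begin{equation}
\label{eq:inv}
\gain(\pi_i,B)<\gamma_i\quad\text{for every block $B$ of length $U/2^i$.}
\end{equation}
This holds for $i=0$. In round $i\ge1$, if no block $B^*$ of length $U/2^i$ has $\gain(\pi_{i-1},B^*)\ge\gamma_i$, put $\pi_i=\pi_{i-1}$. Otherwise, we choose below a block $B'$ of that length with $\gain(\pi_{i-1},B')\ge\gamma_{i-1}$, and put $\pi_i=\pi_{i-1}B'$. If a block $B$ violated \eqref{eq:inv} for $i$, then $B'B$ would violate it for $i-1$. So \eqref{eq:inv} is maintained.

For $i=u$, apply \eqref{eq:inv} to the single tests $(h,0)$ and $(h,1)$. It says that $F=F_{\pi_u}$ is accurate. It remains to choose the blocks $B'$ so that $F$ has two names.

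\paragraph{The Data of the Decoder}
By (F2), there is $w=\lambda^{O(1)}$ such that each block $B$ has a list of $w$ tests whose functions average to within $\alpha$ of $q_B$ at every $z$. Fix such a list for each $B$, and view it as a single Boolean function $g_B$ on $\Omega=\calZ\times[w]$. These functions form a class of primal and dual VC dimension at most $D=w(2v+2)$ and Littlestone dimension at most $L_0=w(2L+1)$.

Set $s=2D\lambda^2$, take $\rho$ from \eqref{eq:params}, let $k_0=\lceil2s^2/\rho\rceil$, and take $R\le L^3\lambda^{O(1)}$ from Lemma~\ref{lem:rank}. Put
\[
k=uk_0,\qquad N=\lceil16kR^2/(\alpha\rho)\rceil,\qquad M=N\ell w,\qquad\beta=k\ell w.
\]
Then $k\le\lambda^{O(1)}$ and $N\le L^6\lambda^{O(1)}$. Also $\ln(M+1)=O(\lambda)$, which is at most $\lambda^2$ when $C_0$ is large.

For each round $i$, each sequence $\pi$ of at most $U-U/2^{i-1}$ tests, and each multiple $c_0\in[0,1]$ of $\alpha$, call $B$ \emph{eligible} if $|B|=U/2^i$ and $c(\pi,B)\ge c_0$. Let
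\[
\calG=\calG(i,\pi,c_0)=\{g_B:B\text{ eligible}\}.
\]
Apply Lemma~\ref{lem:rank} to each nonempty $\calG$, independently for different triples $(i,\pi,c_0)$. These ranks are the randomness of $\Dec$. By Lemma~\ref{lem:rank}(a) and $k_0>D$, the class $\bar\calG$ has VC dimension at most $D$.

For each $f\in\bar\calG$, we also fix a list $\Lambda(f)$ of $\lambda^{O(1)}$ eligible blocks such that, at every point of $\Omega$, at most a $2\alpha$ fraction of the functions $g_B$, $B\in\Lambda(f)$, differ from $f$. To see that it exists, take any distribution on $\Omega$. By (F2), at most $k_0$ points suffice to meet all sets $\{g\ne f\}$, $g\in\calG$, of measure above $\alpha$. By Lemma~\ref{lem:rank}(a), some $g\in\calG$ agrees with $f$ on these points, and so is $\alpha$-close to $f$. The minimax theorem now gives a random $g\in\calG$ that differs from $f$ at each point with probability at most $\alpha$. Finally, apply (F2) to the sets $\{g:g(\omega)\ne f(\omega)\}$, $\omega\in\Omega$, which have VC dimension at most $2D+1$.

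None of these data depend on the rows.

\paragraph{Choosing a Block}
In round $i$, given $B^*$, round $c(\pi_{i-1},B^*)$ down to a multiple $c_0$ of $\alpha$, and let $\calG=\calG(i,\pi_{i-1},c_0)$. Consider the list of the $M$ points $(z,j)$, where $z$ runs over the entries of the rows and $j\in[w]$. By (F1) and our choice of parameters, Lemma~\ref{lem:anchor} applies. It gives an anchored $f$ that differs from $g_{B^*}$ in at most $\alpha M$ positions. By averaging, there is $B'\in\Lambda(f)$ such that $g_{B'}$ differs from $f$ in at most $2\alpha M$ positions.

Passing between $g_B$ and $q_B$ costs $\alpha$ for each of the two blocks, so $\Ex_\mu q_{B'}\le\Ex_\mu q_{B^*}+5\alpha$. Also $c(\pi_{i-1},B')\ge c(\pi_{i-1},B^*)-\alpha$. Hence $\gain(\pi_{i-1},B')\ge\gamma_i-6\alpha=\gamma_{i-1}$, as required.

\paragraph{The Two Names}
The class used in round $i$ is determined by the rows and the ranks of earlier rounds. There are at most $(2M+1)^{k_0}$ labelings of at most $k_0$ points of the list. By Lemma~\ref{lem:rank}(b) and a union bound, with probability at least $1-e^{-\lambda^3}$, all these labelings satisfy $|\Top(p)|\le\lambda^{O(1)}$ in every round. Assume this event.

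A name consists of $k$ rows and a bit string. For each round, the string says whether a block is appended. If one is, the string also gives:
\begin{itemize}
\item the value $c_0$;
\item a set $I$ of at most $k_0$ positions within the $k$ rows such that $f\in\Top(f|_I)$, with the labels $f|_I$;
\item the index of $f$ in $\Top(f|_I)$ and the index of $B'$ in $\Lambda(f)$.
\end{itemize}
Since $\ell\le e^\lambda$, this takes $k'=\lambda^{O(1)}$ bits in total. From a name, the decoder recovers $\pi_1,\dots,\pi_u$ in turn and outputs $F_{\pi_u}$. On malformed input it outputs the zero function.

For the first name, use the anchoring of each $f$ with $E=\emptyset$. The sets $I$ touch at most $uk_0=k$ rows, which we pad to exactly $k$. These rows contain $\beta$ positions. For the second name, use anchoring with $E$ equal to this set of positions, and pad with further unused rows. The two names are disjoint and decode to the same $F$.
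\end{proof}

\section{Lemmas and Proof of Theorem~\ref{thm:main}}

In this appendix, $W$ is a uniformly random subset of $[n]$, where $n\ge2$. The first lemma shows that anything which can be generated from random subsets of $S$ can also be guessed from $S\cap W$ alone.

\begin{lem}[Guessing from Half of the Batches]
\label{lem:half}
For $S\subseteq[n]$, let $P_S$ be the law of $k$ independent subsets of $S$, each keeping each element independently with probability $1/(16k)$. There are distributions $Q_{W,V}$ on $k$-tuples of subsets of $[n]$, indexed by $V\subseteq W\subseteq[n]$, such that for every $S$ and every $[0,1]$-valued function $q$ with $\Ex_{P_S}q>0$,
\[
\Ex_W\ln\frac1{\Ex_{Q_{W,S\cap W}}q}\le1+\kappa_0\ln\frac1{\Ex_{P_S}q},\qquad\text{where }\kappa_0=16\big(k\ln(16k)+\ln n\big).
\]
\end{lem}

\begin{proof}
Encode a tuple $J$ of subsets by its membership vectors $J_1,\dots,J_n\in\{0,1\}^k$. Under $P_S$ they are independent. They vanish outside $S$, and inside $S$ they have a common law $\eta$ with $y:=1-\eta(0)\le1/16$. For a law $\xi$ with $\xi(0)\ge1/2$, let $\xi^+$ be the law that doubles the mass of each nonzero vector.

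Under $Q_{W,V}$, the vectors are also independent. For $i\in V$, $J_i$ has law $\eta^+$. For $i\in W\setminus V$, it is zero. For $i\notin W$, it is uniform with probability $1/n$ and zero otherwise.

Let $P'$ be the distribution proportional to $q\,P_S$. We generate $J\sim P'$ together with $W$, one coordinate at a time. Let $\xi$ be the conditional law of $J_i$ under $P'$ given $J_{<i}$, and let $x=1-\xi(0)$. Decide whether $i\in W$ by a fresh fair coin. If $x\le1/4$, draw $J_i\sim\xi^+$ when $i\in W$, and set $J_i=0$ otherwise. If $x>1/4$, draw $J_i\sim\xi$ regardless of the coin. In both cases $J_i$ has law $\xi$ given the past, so $J\sim P'$.

By the chain rule, $\Ex_W\KL(\mathrm{Law}(J\mid W)\,\|\,Q_{W,S\cap W})$ is an expected sum of costs, one for each coordinate. We bound each cost, averaged over its coin.
\begin{itemize}
\item If $i\notin S$, then $J_i=0$, and the cost is at most $-\frac12\ln(1-1/n)\le1/n$.
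\item If $i\in S$ and $x\le1/4$, the cost is at most $\frac12\KL(\xi^+\|\eta^+)+1/n$. Write each divergence as a sum of the nonnegative terms $\psi(a,a')=a\ln(a/a')-a+a'$. The terms of nonzero vectors double in passing from $\KL(\xi\|\eta)$ to $\KL(\xi^+\|\eta^+)$. For the zero vector, Taylor's theorem gives
\[
\psi(1-2x,1-2y)\le4(x-y)^2\le8\psi(1-x,1-y).
\]
So the cost is at most $4\KL(\xi\|\eta)+1/n$.
\item If $i\in S$ and $x>1/4$, then $\KL(\xi\|\eta)\ge1/16$ by Pinsker's inequality. Under $Q_{W,S\cap W}$, every value of $J_i$ has probability at least $(16k)^{-k}/n$. So the cost is at most $\kappa_0/16\le\kappa_0\KL(\xi\|\eta)$.
\end{itemize}
By the chain rule again, the total is at most $1+\kappa_0\KL(P'\|P_S)$.

Jensen's inequality gives $\ln(1/\Ex_Qq)\le\KL(Q'\|Q)+\Ex_{Q'}\ln(1/q)$ for any $Q,Q'$. Apply this with $Q'=\mathrm{Law}(J\mid W)$ and average over $W$. The result follows because $\KL(P'\|P_S)+\Ex_{P'}\ln(1/q)=\ln(1/\Ex_{P_S}q)$, and both terms on the left are nonnegative.
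\end{proof}

\begin{lem}[Guessable Choices Do Not Overfit]
\label{lem:reuse}
Let $S\subseteq[n]$ be random with independent coordinates. For $V\subseteq W\subseteq[n]$, let $G(\cdot\mid W,V)$ be nonnegative weights of total at most one on a finite set of choices. For each choice $c$, let $\calF_c$ be a family of sets with $\Pr[S\in\calF_c]\le\phi$. Then, for any $\kappa\ge0$,
\[
\Pr_S\Big[\exists c:\ S\in\calF_c\ \text{ and }\ \Ex_W\ln\frac1{G(c\mid W,S\cap W)}\le\kappa\Big]\le e^\kappa\sqrt\phi.
\]
\end{lem}

\begin{proof}
Let $G_c=G(c\mid W,S\cap W)$ and $G'_c=G(c\mid[n]\setminus W,S\setminus W)$. The complement of $W$ is also uniform. So if $c$ witnesses the event, Jensen's inequality gives $\Ex_W\sqrt{G_cG'_c}\ge e^{-\kappa}$. For fixed $W$, the variables $G_c$ and $G'_c$ are independent. Using Cauchy--Schwarz twice, the probability is at most
\[
e^\kappa\,\Ex_W\sum_c\Ex_S\Big[\mathbf 1[S\in\calF_c]\sqrt{G_cG'_c}\Big]
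\le e^\kappa\sqrt\phi\ \Ex_W\sum_c\sqrt{\Ex_SG_c\cdot\Ex_SG'_c}\le e^\kappa\sqrt\phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw in advance the result of attacking every predictor on every batch. This gives a table whose $n$ columns are independent. By realizability, $h^*$ is correct on every counterexample in it. Fix the table, and call a predictor \emph{safe} if it passes more than $n/2$ batches. We will show that:
\begin{quote}
$(\ast)$ With probability at least $1/2$, a trial has $|S|\le n/2$ and stops with a safe candidate.
\end{quote}

By induction, a call at level $j$ that returns gives a continuation of its input of length $b^j$. The tuple $\Syn_j(\sigma,F)$ exists because the rows themselves qualify. A trial makes at most $2(Nb)^r=e^{O(\lambda^2)}$ calls to $\Extend$.

\paragraph{The Top Call Rarely Returns}
Define the \emph{cost} of a call as $\err_c(h^*)$ if it returns $c$, and as zero otherwise. At level $0$ the cost is zero. At a higher level, $F$ is accurate both for the rows and for $\Syn_j(\sigma,F)$. Given the rows, the expected cost is therefore at most $\frac1N\sum_i\err_{\theta_i}(h^*)+2/\lambda$. By induction, for all fixed inputs and decoders, the expected cost at level $j$ is at most $2j/\lambda$. By \eqref{eq:long}, the top call returns with probability at most $8r/\lambda\le1/10$.

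\paragraph{Aborts Are Rare}
Consider a position in the recursion tree at level $j$, with input transcript of length $i$. Whether the call is made, and what its rows are, depend only on decoders $\Dec_{j',i'}$ with $j'<j$ or $i'<i$, and on coins other than decoders. They are thus independent of $\Dec_{j,i}$. By Theorem~\ref{thm:names} and a union bound, some call aborts with probability at most $e^{O(\lambda^2)-\lambda^3}\le1/10$.

In the next two steps, the decoders are fixed arbitrarily.

\paragraph{Outputs Are Guessable}
For $j\ge1$, a transcript $\sigma$, and a $k$-tuple $J$ of subsets of $[n]$, consider the following experiment. Run $\Chain(j,\sigma,\cdot)$ independently on each of the $k$ subsets. Apply $\Dec_{j,|\sigma|}$ to the results and $k'$ uniform bits, obtaining a function $F$. Output a uniform entry of $\Syn_j(\sigma,F)$. If a chain stops or $\Syn_j(\sigma,F)$ does not exist, output nothing. Let $q_{j,\sigma,c}(J)$ be the probability that the output is $c$.

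Let $K=N^{2k}8^{k'}e^{\lambda^3}$. A call $\Extend(j,\sigma,S)$ with $j\ge1$ is \emph{unlucky} if it returns some $c$ with $\Ex_{P_S}q_{j,\sigma,c}<1/(NK)$. In that case it found two names for a function $F$ that arises with probability less than $1/K$ in the experiment with $J\sim P_S$.

Given $\sigma$ and $S$, the $N$ chains are iid. Fix disjoint $I,I'$ and bit strings $\zeta,\zeta'$. Conditionally on $\Dec(\theta_I,\zeta)$ being such a function, $\Dec(\theta_{I'},\zeta')$ equals it with probability at most $2^{k'}/K$. There are at most $N^{2k}4^{k'}$ choices of $I,I',\zeta,\zeta'$. So a call is unlucky with probability at most $e^{-\lambda^3}$, and a trial contains an unlucky call with probability at most $1/10$.

For $j\ge1$, define
\[
G_{j,\sigma}(c\mid W,V)=\Ex_{Q_{W,V}}q_{j,\sigma,c}.
\]
Let $G_{0,\sigma}(c\mid W,V)$ be the fraction of all $n$ batches whose counterexample to $f_\sigma$ is $c$. In both cases the weights sum over $c$ to at most one. By Lemma~\ref{lem:half}, whenever a call $\Extend(j,\sigma,S)$ returns $c$ and is not unlucky,
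\begin{equation}
\label{eq:guess}
\Ex_W\ln\frac1{G_{j,\sigma}(c\mid W,S\cap W)}\le\kappa:=1+\kappa_0\ln(NK)\le\lambda^{O(1)}\ln n.
\end{equation}
For $j=0$, this holds because the left side is at most $\ln n$.

\paragraph{Unsafe Candidates Are Rare}
A call is \emph{bad} if it stops with an unsafe candidate although no call inside it is unlucky. Let $p_j=(16k)^{j-r}/20$. Let $\phi_j$ be the maximum, over transcripts $\sigma$ with $|\sigma|+b^j\le b^r$, of the probability that $\Extend(j,\sigma,S)$ is bad when $S$ contains each index independently with probability $p_j$. An unsafe predictor has counterexamples in at least $n/2$ batches, so $\phi_0\le e^{-p_0n/2}$.

Let $j\ge1$, and consider one chain of a call at level $j$. Its set $S'$ contains each index independently with probability $p_{j-1}$. For $0\le i<b$, let $\mathcal E_i$ be the event that the first $i$ calls of the chain return without being unlucky, and the next call is bad. If the call at level $j$ is bad, then some $\mathcal E_i$ occurs in some chain.

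For each possible sequence $c=(c_1,\dots,c_i)$ of outputs, put
\[
G(c\mid W,V)=\prod_{i'\le i}G_{j-1,\,\sigma c_1\cdots c_{i'-1}}(c_{i'}\mid W,V).
\]
These weights sum to at most one. Let $\calF_c$ be the family of sets $V\subseteq[n]$ for which $\Extend(j-1,\sigma c_1\cdots c_i,V)$ is bad with probability greater than $\phi_{j-1}^{1/2}$. By Markov's inequality, $\Pr[S'\in\calF_c]\le\phi_{j-1}^{1/2}$.

On $\mathcal E_i$, the realized sequence satisfies $\Ex_W\ln(1/G(c\mid W,S'\cap W))\le b\kappa$, by \eqref{eq:guess}. The next call uses fresh coins. Distinguishing whether $S'\in\calF_c$, and applying Lemma~\ref{lem:reuse}, we get
\[
\Pr[\mathcal E_i]\le\phi_{j-1}^{1/2}+e^{b\kappa}\phi_{j-1}^{1/4}.
\]
Thus $\phi_j\le\Gamma\phi_{j-1}^{1/4}$ with $\Gamma=2Nb\,e^{b\kappa}$, and so
\[
\ln\phi_r\le\frac43\ln\Gamma-\frac{n}{40(64k)^r}\le b\,\lambda^{O(1)}\ln n-\frac{n}{\lambda^{O(r)}}.
\]
Take $n=b\lceil\lambda\rceil^{C_1r}$ for a large absolute constant $C_1$. Then $\ln n=O(C_1\lambda^2)$, and $\phi_r\le1/10$.

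Finally, $\Pr[|S|>n/2]\le1/10$ by Markov's inequality. The five failure probabilities sum to at most $1/2$, which proves $(\ast)$.

\paragraph{Robust Generalization}
In the event of $(\ast)$, the candidate passes a batch outside $S$ and is accepted. This holds for every table, so all $t$ trials fail to accept with probability at most $2^{-t}\le\delta/2$.

Now let the table be random. The candidate $f$ of a trial depends only on the coins of that trial and the columns in its set $S$. If $\err_\bbA(f;\calD)>\eps$, then $f$ passes a given batch outside $S$ with probability at most $\delta/(2nt)$, by the choice of the batch size. Hence such a predictor is accepted with probability at most $\delta/2$.

\paragraph{Sample and Oracle Complexity}
The algorithm uses $m=n\lceil\eps^{-1}\ln(2nt/\delta)\rceil$ samples, where $n\le L^{1/r}\lambda^{O(r)}$. Each trial attacks at most $(Nb)^r\le(L\lambda)^{O(r)}$ predictors, each on at most $m$ examples. This gives both stated bounds.
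\end{proof}

\section{Lower Bound Proof for Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=50(2T+1)$. The domain has two kinds of points. The \emph{nodes} are the vertices at depths $1,\dots,\ell$ of $d$ complete $B$-ary trees. The \emph{clean points} are the tuples
\[
(i,a,y,w)\in[d]\times\{0,1\}^\ell\times\calY\times[B].
\]
A hypothesis chooses a root-to-leaf path in each tree. It labels the nodes on these paths $+1$, all other nodes $-1$, and each clean point by its coordinate $y$.

No two nodes of one tree are shattered, so $\vc(\calH)=d$. Following the paths downwards forces $d\ell$ mistakes. A learner that predicts $+1$ on a node only once it is known to be positive makes at most that many. So $\lit(\calH)=d\ell$. For the dual class, predict $-1$ until the first mistake. At most $d\ell+1$ dual functions then remain, and halving gives $\lit^*(\calH)\le1+\log(d\ell+1)$.

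\paragraph{The Distribution and the Attacker}
Choose $h^*\in\calH$ and passwords $w_{i,a}\in[B]$ independently and uniformly. To sample from $\calD$, draw $i$ and $y$ uniformly, and let each bit of $a$ be $1$ independently with probability $p=8\eps\le1/2$. Output the point $(i,a,y,w_{i,a})$ with label $y$.

On input $f$ and $x=(i,a,y,w)$, the attacker finds the first depth $j$ of tree $i$ at which $f$ differs from $h^*$. If $j$ exists, $w=w_{i,a}$ and $a_j=1$, it returns the first node $z$ at that depth with $f(z)\ne h^*(z)=y$, if there is one. In every other case, including inputs that are nodes, it returns its input point.

This pair is realizable: for a clean point $x$, let $\calU(x)$ consist of $x$ and the nodes that $h^*$ labels $y$. If $f$ differs from $h^*$ in more than $d/4$ trees, then $\err_\bbA(f;\calD)>\frac14\cdot\frac p2=\eps$.

\paragraph{Some Depth Is Missed}
Suppose $m\le d\ln(\ell)/(64\eps)$, and fix a tree $i$. With probability at least $3/4$, at most $4m/d$ samples belong to it. Call depth $j$ \emph{missed} if all of them have $a_j=0$. Given their number, the depths are missed independently, each with probability at least $e^{-8pm/d}\ge1/\ell$. So some depth is missed with probability at least $\frac34(1-1/e)>0.47$.

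\paragraph{The Learner Cannot Pass It}
Condition on a sample with a missed depth $j$, and on the coins of the learner. Consider a modified attacker that returns its input point in two additional cases:
\begin{itemize}
\item the queried point has a pair $(i',a)$ that does not occur in the sample;
\item the query concerns tree $i$, and its predictor is correct on the first $j-1$ depths of that tree.
\end{itemize}
The run against the modified attacker is independent of the unseen passwords, and of which child the target path takes at depth $j$ of tree $i$.

This run coincides with the real one unless one of its queries guesses an unseen password, or has a predictor that is correct on all of depth $j$ of tree $i$. For each query, each of these events has probability at most $1/B$. The output of this run is also correct on that depth with probability at most $1/B$. Hence the real output differs from $h^*$ in tree $i$ with probability at least $0.47-(2T+1)/B=0.45$.

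The expected fraction of trees in which the output is wrong is therefore at least $0.45$. This fraction exceeds $1/4$ with probability at least $0.2/0.75>1/4$. By averaging, for some fixed target and passwords, the learner has error above $\eps$ with probability greater than $1/4$.
\end{proof}

\end{document}
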